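\documentclass[a4paper]{article}
\usepackage{amsmath, amssymb, amsthm, algorithm, algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Nearly tight bounds for the 2048 game on the hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No tile in the 2048 game on a field with $N$ cells can exceed $2^{N+1}$. We prove that on the $d$-dimensional field $2\times\dots\times2$, where $N=2^d$, this bound is nearly attained with the usual random new tiles: for all sufficiently large $d$ there is a strategy that reaches the tile $2^{N-(\log N)^{O(1)}}$ with probability at least $1-2^{-N}$.
\end{abstract}

\section{Introduction}

In the game 2048 the player repeatedly swipes a field of numbered tiles along one of its axes. The tiles slide as far as they can, and two equal tiles that collide merge into their sum. A swipe is legal only if it changes the position. After each swipe the computer adds a tile in a uniformly random free cell, a 2 with probability $0.9$ and a 4 otherwise. The game starts with one or two such tiles and ends when no swipe is legal.

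The game has been studied through computational complexity \cite{langerman,abdelkader}, machine learning \cite{jaskowski} and exhaustive search. Slizkov \cite{slizkov} showed by computation that on the $4\times4$ field the tile 256 is guaranteed and 2048 is reached with probability at least $0.99969$. He also treated several smaller fields, among them $2\times2\times2$, where the largest guaranteed tile is 32. Kaneko and Yamashita \cite{kaneko} computed optimal play on the $4\times3$ field.

What happens when the field grows? Counting gives an upper bound. The sum of the tiles grows by 2 or 4 per move, so before reaching $2^{N+2}$ it must equal $2^{N+2}-2$ or $2^{N+2}-4$. On $N$ cells the first sum cannot be represented, and the second forces a full field of different tiles. Hence no tile exceeds $2^{N+1}$, and a game has fewer than $2^{N+1}$ moves. Das and Paul \cite{das} argue that $2^{N+1}$ can occur in any dimension when the new tiles are favourable. Eppstein \cite{eppstein} solved an abstract game with neither geometry nor chance, and asked for which actual games the resulting bound is tight or nearly tight. We show that it is nearly tight on the hypercube.

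\begin{theorem}\label{thm:main}
Let $d$ be sufficiently large and $N=2^d$. In the game with random new tiles on the $d$-dimensional field $2\times\dots\times2$, there is a strategy that with probability at least $1-2^{-N}$ reaches a position with at least $N-d^{215}$ pairwise different tiles. In particular, it reaches the tile $2^{N-d^{215}}$.
\end{theorem}

Thus the optimal probability of reaching a tile of value at least $2^{\alpha N}$ tends to 1 for every $\alpha<1$ and is eventually 0 for every $\alpha>1$. We know of no other infinite family of fields on which this threshold has been located. The theorem is asymptotic, and we have not tried to reduce the exponent 215. It says nothing about planar fields or about a hostile computer.

The strategy keeps the large tiles as a binary counter, as human players do \cite{eppstein}. The difficulty is that the game lasts almost $2^N$ moves and at times only $d^{O(1)}$ cells are left to play in, so even a tiny risk per move would be fatal. We therefore separate survival from progress. In Section~\ref{sec:guaranteed} we show that the player can create free cells against any computer while small tiles are plentiful. In Section~\ref{sec:prob} we give operations on individual tiles that need a great deal of luck, but do no harm when they fail. Large tiles appear so rarely that there is time to repeat each operation until it works, and Section~\ref{sec:strategy} does the accounting.

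Bringing two tiles together by swipes, in the plane and without new tiles, was studied by Akitaya et al.\ \cite{akitaya}. Controlling the new tiles by keeping the field full, with pairs of equal tiles in reserve, also appears in the hardness proof of Langerman and Uno \cite{langerman}.

\section{Guaranteed merges}\label{sec:guaranteed}

The cells are the points of $\{0,1\}^d$, added modulo 2, and a free cell is called a \emph{hole}. An \emph{$i$-line} is a pair of cells $\{x,x+e_i\}$. The swipe $(i,c)$ merges the two tiles of every $i$-line in which they are equal, and in every $i$-line that is left with one tile it puts the hole on the side $x_i=c$. A \emph{move} is a swipe together with the new tile that follows it. The \emph{rank} of the tile $2^r$ is $r$. Throughout, $d$ is large, logarithms are binary, and
\[
h=d^{10},\qquad H=d^{13},\qquad K=d^{13},\qquad j_0=\lceil 214\log d\rceil .
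\]
A tile is \emph{big} if its rank is at least $K$.

Let $W_l$ be the subcube $x_{l+1}=\dots=x_d=0$, and call $S_l=W_l+e_{l+1}$ a \emph{shelf}. At any time the strategy is at some level $j$ with $j_0\le j\le d-1$. The field is then the disjoint union of the \emph{working cube} $W=W_j$, the \emph{current shelf} $S=S_j$, and the shelves $S_{j+1},\dots,S_{d-1}$. The directions $1,\dots,j$ and the swipes along them are called \emph{inner}. They keep every tile in its part of the field. If $W$ contains both a tile and a hole, some inner swipe is legal. A cell $x\in W$ \emph{faces} the cell $x+e_{j+1}\in S$. The \emph{inward} swipe $(j+1,1)$ moves tiles from $S$ to $W$, and the \emph{outward} swipe $(j+1,0)$ moves them from $W$ to $S$.

We use two standard tools. The first is compression of set systems \cite{frankl}. For a set $E$ of cells, $C_{i,c}(E)$ is obtained by moving to the side $x_i=c$ every point that is alone in its $i$-line. If $E$ is the set of holes, then after the swipe $(i,c)$ all cells of $C_{i,c}(E)$ are holes. A \emph{$(p,q)$-square} is a two-dimensional subcube with directions $p$ and $q$. The following facts are checked inside a square, a line and a three-dimensional cube, respectively.
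\begin{itemize}
\item[(C1)] If $E$ is fixed by $C_{i,0}$, then so is $C_{l,c}(E)$ for $l\ne i$.
\item[(C2)] $|C_{i,c}(E)\setminus C_{i,c}(F)|\le|E\setminus F|$.
\item[(C3)] $C_{i,c}(E)$ contains at least as many $(p,q)$-squares as $E$.
\end{itemize}
The second tool is the following fact \cite{saad}.
\begin{itemize}
\item[(P)] Two distinct vertices of the $n$-cube are joined by $n$ internally disjoint paths of length at most $n+2$.
\end{itemize}

\begin{lemma}\label{lem:engine}
Suppose that it is the player's turn, and that $W$ has $m$ holes, where $h/2\le m<2H$, and at least $2^j/3$ tiles of rank at most $d^5$. Then the player can increase the number of holes in $W$ by at most $2d$ moves with inner swipes, whatever the new tiles are.
\end{lemma}

\begin{proof}
Put $k=d^5$ and fix an integer $a$ with $8k\le2^a<16k$. We first choose the swipes for an \emph{ideal game} in $W$, in which tiles slide but neither merge nor appear.

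For $z\in W$, the swipes $(1,z_1),\dots,(j,z_j)$ turn the set of holes into $E+z$, where $E$ does not depend on $z$. By (C1), $E$ is closed under replacing ones by zeros. A point of $E$ therefore has at most $\log m$ ones, and $E$ contains at most $m\log m$ lines. So at least half of its points have at most $4\log m$ neighbours in $E$. Since $j\ge j_0$, we have $4\log m\le(j-a)/4$. For a random set $A$ of $a$ inner directions, such a point has no neighbour in $E$ along $A$ with probability at least $(3/4)^a\ge2^{-a/2}$. Hence we can fix $A$ so that $m'\ge m/(8\sqrt k)$ points of $E$ have no neighbour along $A$.

Call a subcube with the directions $A$ a \emph{slice}. Each of these $m'$ points has zeros in the coordinates of $A$ and is the only point of $E$ in its slice. After the $j$ swipes we thus have $m'$ slices with a single hole each, all in the same relative position. For a random $z$ each of them is a uniformly random slice of $W$. So we can fix $z$ such that initially they held, on average, at least $2^a/3$ tiles of rank at most $k$. The swipes change at most $2mj$ cells, so afterwards this average is
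\[
s\ge2^a/3-16d\sqrt k\ge2^a/4\ge2k .
\]
By convexity, the slices contain on average at least $s^2/k-s\ge4^a/(32k)$ ordered pairs of distinct cells with equal tiles. Therefore there are two relative positions that hold equal tiles in at least
\[
\frac{m'}{32k}\ge\frac{d^{5/2}}{512}>8d^2+8d
\]
of the slices.

Swipes along $A$ act in the same way on all these slices: they walk the hole, as in the fifteen puzzle. By (P) we can walk the hole, avoiding the two equal tiles, to a neighbour of the first tile that is closer to the second, and then slide the first tile into it. After at most $a(a+3)$ swipes the two tiles are adjacent. We finish with a swipe along their line. In total there are at most $2d$ swipes.

Now play these swipes in the real game, skipping the illegal ones, which would change nothing. At most $2d$ new tiles appear, so it suffices to show that more than $2d$ merges occur in $W$. Suppose not. Let $o$ be the number of cells of $W$ that are holes in exactly one of the two games, and let $\delta$ be the number of cells of $W$ whose contents differ. Sliding does not increase $o$. It increases $\delta$ by at most $o$, because a line with the same holes in both games keeps its contribution to $\delta$. A merge adds at most 1 to $o$ and 2 to $\delta$, and a new tile adds at most 1 to each. So throughout $o\le4d$ and $\delta\le8d^2+6d$. But then more than $2d$ of the equal pairs are present in the real game before the last swipe, a contradiction.
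\end{proof}

\section{Lower bounds on probabilities}\label{sec:prob}

A \emph{script} is an alternating sequence of new tiles and legal swipes that starts and ends at the computer's turn. Each prescribed new tile appears with probability at least $1/(10N)$. The player \emph{tries} a script by following it until a new tile violates the prescription, in which case the try \emph{fails}.

The computer adds only one tile per swipe, so we need a way to make several additions while little else moves. A script \emph{waits along $i$} as follows. It chooses an $i$-line of $W$ with exactly one tile, the \emph{pendulum}, using its first new tile to create one if necessary. Then it alternates the two swipes along $i$, which are legal because they move this tile. Whenever we prescribe nothing else, the new tile is a 2 in a hole of $W$ outside the lines that the script is using. There will always be far more holes than such lines.

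An $i$-line is \emph{locked} if it holds two different tiles, and waiting along $i$ does not change it. While waiting, a script can lock any given $i$-line in $O(1)$ moves, because it has two values to choose from. A tile that is alone in its line visits the two cells in turn, so it can be locked in either of them.

\begin{lemma}\label{lem:move}
Suppose that it is the computer's turn, $W$ has at least $h/2$ holes, and at most three tiles of $W\cup S$ are marked. Let at most one inner direction be forbidden. Call the halves into which it cuts $W$ and $S$ \emph{rooms}; if no direction is forbidden, the rooms are $W$ and $S$. A script of $O(d)$ moves along the allowed inner directions can do any one of the following, unless a marked tile merges on the way.
\begin{itemize}
\item[(a)] Given two allowed directions $r\ne i$, make the swipe $(r,0)$, with all other swipes along $i$. (The swipe is omitted if it would change nothing.)
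\item[(b)] In a room with a hole, turn a given cell without a marked tile into a hole.
\item[(c)] In a room with at least four holes, move a marked tile to a given adjacent cell of the room without a marked tile.
\end{itemize}
Except for the tile moved in (c), the marked tiles end in their old cells.
\end{lemma}

The proof is in the Appendix. The first consequence is that any two equal tiles of $W$ can be merged with some luck.

\begin{lemma}\label{lem:merge}
Suppose that it is the player's turn and $W$ has at least $H$ holes and two given equal tiles. There is a \emph{merge try} of $O(d^2)$ moves with inner swipes which, with probability at least $2^{-O(d^3)}$, does not fail. If it does not fail, at least one of the two tiles merges.
\end{lemma}

\begin{proof}
Mark the two tiles and make any legal inner swipe. Use Lemma~\ref{lem:move}(c) at most $d$ times to make them adjacent, and swipe along their line. Stop as soon as one of them merges.
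\end{proof}

Next we exchange tiles with the shelf. An inward swipe pulls a tile into every hole of $W$ that faces one, so a careless try would undo earlier work. We will make this swipe only when $W$ has at most two holes, in chosen places, after hiding a reserve of holes in the form of equal pairs.

Put $v=2d^4$. A position is \emph{ready} if it is the player's turn, $W$ has at least $H$ holes and exactly two tiles of rank $v$, and the tiles of smaller rank in $W$ sum to less than $2^{v-1}$. The two tiles of rank $v$ are the \emph{twins}. Merging them will create a hole in a chosen place.

\begin{lemma}\label{lem:transfer}
In a ready position the player can make either of the following \emph{transfer tries}.
\begin{itemize}
\item[(a)] \emph{Fetching} a tile $u$ of $S$. If the try does not fail, $u$ merges or moves into $W$.
\item[(b)] \emph{Storing} a big tile $t$ of $W$, provided that no other tile equal to $t$ is present or arises in $W\cup S$, and that at least three cells of $S$ hold no big tile. If the try does not fail, $t$ moves into $S$.
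\end{itemize}
With probability at least $2^{-O(d^{11})}$ the try does not fail. Whatever the new tiles are, it ends within $3N$ moves, with at least one tile and at least $h/2$ holes in $W$. All its swipes are inner, except for at most one inward swipe and, when $t$ is stored, a final outward swipe. At the inward swipe $W$ has only one hole, facing $u$, in case (a), and only two holes, facing tiles that are not big, in case (b).
\end{lemma}

\begin{proof}
Mark the twins, and in case (a) also $u$. If $u$ merges, the try is over. In case (b), as soon as $S$ has a hole after a swipe we jump to Step 7. Until then $S$ is full and does not change. Steps 1--3 take $O(d^2)$ moves, so no third tile of rank $v$ arises in $W$ during them. In these steps the twins always differ in a direction that is not being swiped, so they do not merge.

\emph{Step 1: empty squares.} Forbid a direction $f$ in which the twins differ. One of the two rooms of $W$ contains both a twin and a hole, so some swipe along an allowed direction is legal. Make it. Fix an allowed direction $i$ and apply Lemma~\ref{lem:move}(a) for every inner $r\ne f,i$.

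Let $E$ be the image of the initial set of holes of $W$ under the compressions that correspond to all these swipes, including the omitted ones. By (C1), $E$ is closed under replacing ones by zeros outside the coordinates $f$ and $i$. All but at most $4d$ points of $E$ have at least two ones outside these coordinates, and each such point is the top corner of a square in $E$. Hence, for some $p,q\notin\{f,i\}$, the set $E$ contains at least $(H-4d)/d^2$ of the $(p,q)$-squares. By (C2) and (C3), $W$ has at least $d^{11}/2$ empty $(p,q)$-squares from now until the end of Step 3.

\emph{Step 2: separating the twins.} If the twins agree in coordinate $p$, take the one whose room has more holes and move it along $p$ by Lemma~\ref{lem:move}(c). Now forbid $p$ instead of $f$. Both new rooms of $W$ have many holes, since every empty square meets both.

\emph{Step 3: aiming.} In case (a) let $g_1$ be the cell of $u$. In case (b) choose two cells $g_1,g_2$ of $S$ that hold no big tile and agree in coordinate $p$. Let $X_1$, and in case (b) also $X_2$, be the $p$-lines of $W$ through the cells facing $g_1$ and $g_2$. Move the twins into $X_1$ by Lemma~\ref{lem:move}(c). In case (b), then create a hole in $X_2$ by Lemma~\ref{lem:move}(b).

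\emph{Step 4: the reserve.} Start waiting along $p$. The first swipe merges the twins, and $X_1$ serves as the pendulum. In case (a), lock $u$ in its cell. In case (b), add a tile to $X_2$ if it is empty; note that if the first swipe made no hole in $S$, then all $p$-lines of $S$ are locked. Set aside $h$ empty squares and one more empty $p$-line $X_3$ of $W$.

Treat each of the $h$ squares as follows. Lock the two $p$-lines of $S$ that face it. Choose $w\in\{2,4,8\}$ different from their two tiles on the side $x_p=0$. Create a tile $w$ in each $p$-line of the square, making an 8 from two 4s, and lock it on the side $x_p=0$. This takes $O(h)$ moves in all. Now $h$ of the $q$-lines of $W$ hold equal pairs, and these survive both the waiting and an inward swipe. From here on, a swipe along $q$ is legal and creates at least $h$ holes in $W$.

\emph{Step 5: filling.} Keep alternating the swipes until all $p$-lines of $W$ other than $X_1,X_2,X_3$ are locked. This may take too long for a script, so here we prescribe only that no new tile falls into $X_1$, $X_2$ or $X_3$. A line is locked after receiving at most four new tiles, so the step takes at most $2N$ moves.

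Give each line that remains to be locked the weight 4 minus the number of tiles it has received in this step, and let $\Phi\le N$ be the total weight. Each new tile in these lines decreases $\Phi$. After a swipe they contain at least $\Phi/4$ holes, while $X_1,X_2,X_3$ contain at most four. So the next new tile in $W$ obeys the prescription with probability at least $\Phi/(\Phi+16)$. The step is therefore completed with probability at least
\[
\prod_{\Phi=1}^{N}\frac{\Phi}{\Phi+16}=\binom{N+16}{16}^{-1}\ge N^{-16}.
\]

\emph{Step 6: the inward swipe.} Lock $X_3$, either in two moves with the tiles $2,4$ or in three moves with the tiles $2,2,2$. For one of these choices, the remaining holes of $W$ face $g_1$ and, in case (b), $g_2$. Make the inward swipe. In case (a) this brings $u$ into $W$, and after an arbitrary new tile we finish with a swipe along $q$. In case (b) we prescribe the new tile at $g_1$ and swipe along $q$. Now $S$ has a hole and $W$ has at least $h$ holes.

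\emph{Step 7: the outward swipe, in case (b) only.} Mark only $t$, forbid no direction, and create a hole facing $t$ by Lemma~\ref{lem:move}(b). Wait along any inner direction, leaving the line of this hole alone, and lock $t$ in its cell. Choose a line $Z$ of $W$ with a hole, other than the pendulum, and lock the line of $S$ that faces it. When the cell facing $t$ is a hole again, put into $Z$ a tile different from the one it faces, and make the outward swipe. The tile $t$ moves into $S$, and the last tile of $Z$ stays in $W$.

Outside Step 5 we have prescribed $O(h)$ new tiles, which gives the bound on the probability. If the try fails in Steps 1--4 or in Step 7, the player simply stops, and $W$ has at least $h/2$ holes. If it fails in Step 5 or 6, he swipes along $q$ and then stops.
\end{proof}

\section{The strategy}\label{sec:strategy}

The player gives up as soon as one of the following runs of bad luck occurs:
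\begin{itemize}
\item $\lceil2^{d^4/2}\rceil$ consecutive merge tries fail;
\item $2^{d^{12}}$ consecutive transfer tries fail;
\item $N^3$ consecutive new tiles fall outside $W$, although $W$ has a hole each time.
\end{itemize}
By Lemmas~\ref{lem:merge} and~\ref{lem:transfer}, a run starting at a given try or tile has probability at most $e^{-N^2}$. A game has fewer than $2^{N+1}$ moves, so the player gives up with probability at most $3\cdot2^{N+1}e^{-N^2}\le2^{-N}$. The rest of the argument is deterministic, and all statements below apply as long as the player has not given up.

A position is \emph{clean} if it is the player's turn, $W$ has a tile and at least $2H$ holes, and the tiles of rank at least $d^4$ in $W$ are pairwise different. The procedure \textsc{Clean} repeats the following until the position is clean: if $W$ has fewer than $2H$ holes, apply Lemma~\ref{lem:engine}; otherwise make a merge try for two equal tiles of rank at least $d^4$.

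\begin{lemma}\label{lem:clean}
Suppose that it is the player's turn and $W$ has a tile, at least $h/2$ holes, and at most $0.6\cdot2^j$ tiles of rank above $d^5/2$. Then \textsc{Clean} ends within $2^{d^4}$ moves. If it starts with at least $2H-1$ holes in $W$, then $W$ has at least $H$ holes throughout.
\end{lemma}

\begin{proof}
Consider the first $2^{d^4}$ moves. The initial tiles of rank at most $d^5/2$ and the new tiles sum to less than $2^{d^5}$. So every tile of $W$ of rank above $d^5$ descends from an initial tile of rank above $d^5/2$, and there are at most $0.6\cdot2^j$ such tiles. Since $0.4\cdot2^j-2H\ge2^j/3$, Lemma~\ref{lem:engine} applies whenever it is called.

Initially $W$ has at most $N$ tiles of rank at least $d^4$, and at most $N+4$ more can be formed from smaller ones. Each merge try that does not fail merges two such tiles. So there are at most $2N+4$ of these tries, and at most $(2N+5)\lceil2^{d^4/2}\rceil$ tries in all. Lemma~\ref{lem:engine} is applied at most $2H$ times in a row, so the total is less than $2^{d^4}$ moves. The last claim holds because a merge try starts with at least $2H$ holes and uses $O(d^2)$ of them, while Lemma~\ref{lem:engine} temporarily uses at most $2d$.
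\end{proof}

The procedures \textsc{Fetch}$(u)$ and \textsc{Store}$(t)$ start in a clean position and repeat the following \emph{round} until the tile has been transferred. First, alternate a move with any legal inner swipe and a call of \textsc{Clean}, breaking off at the first ready position. Then make the transfer try. Then call \textsc{Clean}. If $u$ merges, we continue with the resulting tile in its place.

\begin{lemma}\label{lem:fetch}
Suppose that $W$ has at most two big tiles while \textsc{Fetch} or \textsc{Store} runs, and, for \textsc{Store}, that the conditions of Lemma~\ref{lem:transfer}(b) hold. Then the procedure ends in a clean position within $T=2^{2d^{12}}$ moves.
\end{lemma}

\begin{proof}
In a clean position $W$ has at most $K+2$ tiles of rank at least $d^4$. Every call of \textsc{Clean} starts at most $2^{d^4}+1+3N$ moves after a clean position. The other tiles of that position in $W$, together with the new tiles, sum to less than $2^{2d^4}$, and an inward swipe at most doubles the tiles made of them. So each tile of $W$ of rank above $d^5/2$ descends from one of those $K+2$ tiles, or from one of the at most two tiles pulled into holes by the inward swipe. Hence Lemma~\ref{lem:clean} applies to every call.

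We now show that a ready position is reached. In a clean position the tiles of $W$ of rank below $v$ sum to less than $2^v+N2^{d^4}$. Together with the new tiles up to the next clean position, they sum to less than $2^v+2^{v-1}$. So at most one tile of rank $v$ is formed in $W$ between two clean positions, and right after this the smaller tiles sum to less than $2^{v-1}$. At that moment $W$ has at least $H$ holes and one or two tiles of rank $v$. If it has two, the position is ready. If it has one, this tile stays until the next one is formed, and then the position is ready. Until then $W$ receives fewer than $2^{v+1}$ new tiles, which takes at most $N^32^{v+1}$ moves.

Thus a round has at most $2^{3d^4}$ moves. The rank of $u$ can increase at most $N$ times, so there are at most $(N+1)2^{d^{12}}$ rounds.
\end{proof}

The \emph{litter} of a shelf is the sum of its tiles that are not big. New tiles also fall on the current shelf, so we have to keep its litter small. Put $G=8NT$. The procedure \textsc{Drain} fetches the largest tile of $S$ that is not big, and repeats this as long as the litter $g$ of $S$ exceeds $G$; it does nothing if $g\le G$. Each call of \textsc{Fetch} removes at least $g/N$ from the litter and adds at most $4T<g/(2N)$. So if initially $g\le2^K$, then \textsc{Drain} makes at most $2NK$ calls.

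A shelf is \emph{complete} if all but exactly two of its cells hold big tiles. The strategy is Algorithm~\ref{alg:main}. Whenever it chooses a half of a cube as the new $W$, we rename and reflect the coordinates of that cube so that the half becomes $W_j$.

\begin{algorithm}
\begin{algorithmic}[1]
\State $j\gets d-1$; let $W$ be a half of the field that contains a tile
\Loop
  \State make a move with a legal inner swipe; \textsc{Clean}; \textsc{Drain}\label{line:first}
  \If{$W$ contains a big tile $t$}
    \While{a shelf holds a tile $u$ equal to $t$}
      \If{$u$ is not in $S$}
        \State $j\gets j+1$; \textsc{Clean}\label{line:up}
      \EndIf
      \State \textsc{Fetch}$(u)$; let $t$ be the big tile of $W$
    \EndWhile
    \If{$S$ is complete}
      \State \textbf{stop} if $j=j_0$\label{line:stop}
      \State replace $W$ by a half of it that contains $t$ and at least $h$ holes\label{line:down}
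      \State $j\gets j-1$; \textsc{Clean}
    \EndIf
    \State \textsc{Store}$(t)$; \textsc{Drain}
  \EndIf
\EndLoop
\end{algorithmic}
\caption{The strategy of Theorem~\ref{thm:main}}
\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that the following hold at the start of every pass through the main loop. They are clear for the first pass.
\begin{itemize}
\item[(I1)] The position is clean and $W$ has no big tile.
\item[(I2)] The big tiles are pairwise different, and those on shelves with larger index are larger. The shelves $S_l$ with $l>j$ are complete, and at least two cells of $S$ hold no big tile.
\item[(I3)] The litter of $S$ is at most $G$. Each $S_l$ with $l>j$ had litter at most $G$ when it last ceased to be current.
\end{itemize}

A complete shelf that is not current has room for only two further tiles. Like a line, it therefore receives at most four new tiles, and its litter stays at most $G+16$. So the tiles that are not big at the start of the pass, together with the new tiles of the next $N^2T$ moves, sum to less than
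\[
2^K+N2^{d^4}+d(G+16)+4N^2T<2^K+2^{K-1}.
\]
During these moves at most one big tile can thus be formed from smaller ones. We check below that this makes every procedure applicable when it is called. The pass then consists of one move, at most $4NK+N$ calls of \textsc{Fetch}, at most one call of \textsc{Store} and at most $d+2$ further calls of \textsc{Clean}. So it does end within $N^2T$ moves.

In line~\ref{line:first} the litter of every shelf stays below $2^{K-1}$, so a big tile can be formed only in $W$. If none is formed, the invariants hold again after this line. Otherwise $W$ has a single big tile $t$, and
\begin{equation}\label{eq:order}
t\text{ is not larger than any big tile on a shelf.}
\end{equation}
An inward swipe in line~\ref{line:first} may happen to merge $t$ with an equal tile of $S$. The result lies in $W$, and \eqref{eq:order} still holds because the big tiles on the shelves are different. By Lemma~\ref{lem:transfer}, no other big tile leaves its shelf in this line.

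In the while loop, $u$ is the smallest big tile on the shelves. If it is not in $S$, then $S$ has no big tile and $u$ lies in $S_{j+1}$. The enlarged working cube in line~\ref{line:up} has a clean half, so Lemma~\ref{lem:clean} applies to it. \textsc{Fetch}$(u)$ removes no other big tile from the shelf, and by its end $u$ has merged with $t$. So again $W$ has a single big tile, which satisfies \eqref{eq:order}. When the loop ends, $t$ is smaller than all big tiles on the shelves.

If $S$ is now complete, the while loop has done nothing, and the litter of $S$ is at most $G$ by line~\ref{line:first}, as (I3) requires. Every hole of $W$, except possibly the one opposite to $t$, agrees with $t$ in some inner coordinate. So some half of $W$ contains $t$ and at least $(2H-1)/d\ge h$ holes, and line~\ref{line:down} can be carried out. Lemma~\ref{lem:clean} applies to this half, and the new shelf has no big tile.

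In either case at least three cells of $S$ now hold no big tile, so \textsc{Store}$(t)$ applies. It restores (I2), and the final \textsc{Drain} restores (I1) and (I3).

The player therefore always has a legal swipe to make. Every pass contains a move and the game is finite, so unless he gives up he reaches the stop in line~\ref{line:stop}. At that moment the shelves $S_{j_0},\dots,S_{d-1}$ are complete. They hold at least
\[
N-2^{j_0}-2d\ge N-d^{215}
\]
pairwise different tiles.
\end{proof}

\section{Future work}

Lemma~\ref{lem:engine} holds against any computer, so chance is used only to handle individual tiles of high rank. It would be interesting to know whether the tile $2^{(1-o(1))N}$ can be guaranteed on the hypercube. A hostile computer can spoil each of our scripts by filling one hole, so a proof would need a way to make two threats at once.

For planar fields we do not know whether the counting bound is nearly attained with high probability. Our proof relies on having many directions, both to isolate holes in Lemma~\ref{lem:engine} and to make every cell of a shelf adjacent to the working cube. Finally, the loss $d^{215}$ in the exponent is surely not optimal. It is not even clear to us whether the loss has to grow with $d$.

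\appendix

\section{Proof of Lemma~\ref{lem:move}}

Fix an allowed direction $i$. In this proof a line means an $i$-line, and a line is \emph{marked} if it contains a marked tile.

A \emph{guarded swipe} along an allowed direction $r\ne i$ is the following script of $O(1)$ moves. Wait along $i$. Lock the marked lines, with the marked tiles in their old cells, and lock their translates by $e_r$. Then swipe along $r$. Each marked tile has an occupied neighbour along $r$, so it stays in place or merges. If the swipe would change nothing, replace it by one more waiting swipe. This proves (a).

Suppose that the lines $X$ and $X+e_r$ are unmarked and $X$ has a hole. A guarded swipe along $r$ needs to put no tile into either of them, and with the right orientation it leaves a hole in $X+e_r$. The lines of a room form a cube of dimension at least $j-2$, in which at most three vertices are marked. By (P), we can therefore carry a hole from any unmarked line of a room to any other in $O(d)$ moves.

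For (b), choose $i$ so that the lines through the given cell and through some hole of the room are unmarked. This excludes at most six directions. Carry the hole to the line of the given cell. Then wait, lock the marked tiles in their old cells, and keep waiting until the given cell is a hole.

For (c), let $i$ be the direction of the required step, and let $Y$ be the line of the tile $s$ to be moved. The marked lines contain at most three holes, so some unmarked line of the room has one. Carry it to an unmarked line $X=Y+e_r$ of the room. Now make a guarded swipe along $r$ that sends holes towards $Y$, with one change: instead of locking $X$, make sure that it holds exactly one tile, and swipe when this tile is next to $s$. Then $s$ stays in place or merges, while the other tile of $Y$ slides into $X$. So $s$ is alone in $Y$. Wait again, lock $s$ in its new cell, and lock the other marked tiles in their old cells.
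\hspace*\fill $\blacksquare$

\end{document}
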